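# Chaotic Fictitious Play Along Jordan's Best Reply Cycle

Claude

*Autonomous unpublished manuscript*

In Jordan's three-person matching pennies game, fictitious play and the time averages of the replicator dynamics approach one and the same hexagon. We show that neither the uniqueness of this polygon nor the agreement of the two dynamics follows from the best reply structure. Among the 2 × 2 × 2 games with the same pure best replies as Jordan's, there is a set, not of measure zero, in which continuous time fictitious play with independent beliefs is chaotic from almost every initial state. Yet the pure profiles are eventually played in Jordan's cyclic order, and all interior replicator orbits that approach the boundary still have time averages tending to a single hexagon. *Journal of Economic Literature* Classification Numbers: C72, C73.

## 1. INTRODUCTION

Consider three players, each with strategies 0 and 1, and let $\mathbf x=(x,y,z)\in[0,1]^3$ list their frequencies of strategy 1. Their *incentives* $F(y,z)$, $G(x,z)$, $H(x,y)$ are the payoff advantages of 1 over 0 against independently mixing opponents. Each incentive is affine in each variable. It is called *linear* if it has no product term.

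Continuous time fictitious play is

$$\frac{d}{dt}\big(t\,\mathbf x(t)\big)\in BR(\mathbf x(t)),\qquad t\ge1, \tag{CFP}$$

where $BR$ denotes the best reply correspondence. In the time $\tau=\log t$ this becomes the best response dynamics

$$\dot{\mathbf x}\in BR(\mathbf x)-\mathbf x. \tag{BR}$$

A *Shapley polygon* is a periodic BR path made of finitely many segments, each aimed at a pure profile. We compare BR with the replicator equation

$$\dot x=x(1-x)F,\qquad \dot y=y(1-y)G,\qquad \dot z=z(1-z)H \tag{RE}$$

and with the time averages $T^{-1}\int_0^T\mathbf x(t)\,dt$ of its solutions, called AR paths.

For the game of Jordan (1993), Gaunersdorfer and Hofbauer (1995) showed by a projective contraction argument that there is only one Shapley polygon. They also showed that it attracts almost all BR and AR paths. Their arguments rest on linear incentives (see their footnote 13). They asked for which games AR and BR have the same asymptotic behavior, and whether BR can have chaotic attractors.

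We show that both of their conclusions about this game can fail for almost all initial states once product terms are admitted, even if no best reply to a pure profile is changed. The examples have chaotic attractors.

## 2. GAMES OF JORDAN TYPE

We say that a game is of *Jordan type* if, for all $x,y,z\in[0,1]$,

$$F(y,0)>0>F(y,1),\qquad G(0,z)<0<G(1,z),\qquad H(x,0)<0<H(x,1). \tag{2.1}$$

Thus player 2 wants to match 1, player 3 wants to match 2, and player 1 wants to differ from 3. Up to relabeling, Jordan's game is $F=1-2z$, $G=2x-1$, $H=2y-1$. We identify a game with the twelve coefficients of its incentives, so that (2.1) defines an open set in $\mathbb R^{12}$.

Every such game has the best reply cycle

$$000\to100\to110\to111\to011\to001\to000. \tag{2.2}$$

At each of these profiles the indicated move is the only profitable deviation. The six corresponding edges of the cube form a heteroclinic cycle $\Gamma$ for RE. Product terms do not alter the qualitative behavior near $\Gamma$.

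**THEOREM 1.** *For each game of Jordan type there is a hexagon with the following property. Every interior orbit of RE either remains in a compact subset of the open cube for $t\ge0$, or converges to $\Gamma$ and has this hexagon as the limit set of its time averages. The second alternative holds for all interior orbits starting near $\Gamma$.*

For BR they do. Recall that an *SRB measure* of a surface map is an invariant probability measure with a positive Lyapunov exponent and absolutely continuous conditional measures on unstable curves. In particular, it has no atoms.

**THEOREM 2.** *There is an open set $\mathcal U$ of games of Jordan type in which almost every initial state has a unique BR path, whose best replies eventually follow (2.2) forever. Moreover:*

(a) *For each $m\ge1$, all games in some nonempty open subset of $\mathcal U$ have an attracting Shapley polygon that closes after exactly $m$ rounds of (2.2).*

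(b) *All games in some nonempty open subset of $\mathcal U$ have, for every $k\ge1$, at least $2^k/(2k)$ Shapley polygons that follow (2.2) and have at most $12k$ corners.*

(c) *For the games in some subset of $\mathcal U$ that is not Lebesgue null, BR is chaotic from almost every initial state. Precisely, almost every path reaches a rectangle in the surface $G=0$ on which the return map is a smooth embedding with finitely many ergodic SRB measures. The returns of the path have a positive Lyapunov exponent and are equidistributed with respect to one of these measures. Its limit set is neither a point nor a Shapley polygon, and it differs from the limit set of every AR path.*

The games are given explicitly in (4.1). Their return map is a small perturbation of a quadratic map of an interval. Parts (a) and (b) follow from this by elementary arguments. Part (c) also uses a theorem of Wang and Young, stated in subsection 4.7.

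Theorem 1 is included for comparison and is essentially known. Its proof is the sojourn time method of Gaunersdorfer (1992) and Gaunersdorfer and Hofbauer (1995). That $\Gamma$ is an attractor is also a case of a theorem of Biggar and Papadimitriou (2026).

Chaos in fictitious play was found in 3 × 3 bimatrix games by Cowan (1992), and was studied in depth by Sparrow, van Strien, and Harris (2008) and van Strien and Sparrow (2011). There the return maps are piecewise projective, and the chaos comes from irregular sequences of play. As far as we know, those results give chaotic invariant sets but not chaos from almost all initial states. In Theorem 2 the sequence of play is eventually periodic, and only the durations are irregular.

For two-person games, Hofbauer, Sorin, and Viossat (2009) proved that the limit sets of interior AR paths are invariant and chain transitive for BR. For three persons, Gaunersdorfer and Hofbauer (1995, Section 7) already reported a discrepancy of another kind: in certain games without an interior equilibrium, some AR paths converge while BR does not.

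*Remark.* Biggar and Papadimitriou (2026) obtain a linear return map, and from it stability under fictitious play, for a class of cycles that includes (2.2). They work in payoff space, where each player accumulates payoffs against the *joint* past play of the others. This process coincides with CFP when incentives are linear. By Theorem 2(c), convergence to a polygon does not carry over to CFP in general.

## 3. PROOF OF THEOREM 1

In the logarithmic odds $\nu_1=\log(x/(1-x))$, etc., RE reads $\dot\nu=(F,G,H)$. Call 3 the *leader* of 1, 1 the leader of 2, and 2 the leader of 3. Each player is the *follower* of his leader. By (2.1) there are $L,c>0$ such that a player's coordinate moves with speed at least $c$, in the direction given by (2.1), whenever his leader's coordinate has modulus at least $L$. All speeds are bounded.

Number the profiles of (2.2) periodically as $b_n$. Let $e_n$ be the modulus of the incentive of the player who deviates at $b_n$. The player who moved last has modulus $e_{n-1}$ there, since his incentive does not depend on his own strategy. Let $g_n$ be the modulus for the third player.

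Suppose the orbit enters the octant of $b_n$ as $\nu_i$ crosses zero. Let $j$ and $k$ be the follower and the leader of $i$, and suppose that $\alpha_n=|\nu_j|$ and $\beta_n=|\nu_k|$ are large at this moment. While $|\nu_j|\ge L$, both $|\nu_k|$ and $|\nu_i|$ grow with speed at least $c$. Within time $L/c$ we have $|\nu_i|\ge L$, and from then on $|\nu_j|$ falls with speed at least $c$. Its descent from $L$ to 0 takes time at most $L/c$, which is too short to bring $|\nu_k|$ down to $L$.

Hence the orbit passes to the octant of $b_{n+1}$ after some time $d_n$. The same bounds show that the integral of each $e^{-|\nu_l|}$ over this stay is $O(1)$, and so is the integral of $\|\mathbf x-b_n\|$. Therefore $d_n=\alpha_n/e_n+O(1)$ and

$$\begin{pmatrix}\alpha_{n+1}\\ \beta_{n+1}\end{pmatrix}
=\begin{pmatrix}g_n/e_n&1\\ e_{n-1}/e_n&0\end{pmatrix}
\begin{pmatrix}\alpha_n\\ \beta_n\end{pmatrix}+O(1). \tag{3.1}$$

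The product of six consecutive matrices is positive and has determinant 1. So its Perron root is some $\rho>1$, with eigenvector $v>0$. If $(\alpha_0,\beta_0)\ge Kv$ with $K$ large, then $(\alpha_6,\beta_6)\ge(\rho K-C)v$ for a constant $C$. Thus (3.1) applies forever, the orbit tends to $\Gamma$, and $\rho^{-k}(\alpha_{6k},\beta_{6k})$ tends to a positive multiple of $v$.

Consequently, up to a common factor, $\rho^{-k}d_{6k+n}$ tends to a number $\delta_n>0$ that depends only on the game, with $\delta_{n+6}=\rho\delta_n$. The time average at the end of stay $6k+n$ tends to

$$\sum_{j\le n}\delta_jb_j\Big/\sum_{j\le n}\delta_j .$$

During the next stay it moves, up to $o(1)$, straight toward $b_{n+1}$. This gives the hexagon.

The argument applies to every interior orbit that comes close enough to a vertex of $\Gamma$, and hence to those starting near $\Gamma$.

On a face of the cube one player's strategy is pure. His follower's strategy then converges to a pure one, and so does that of the third player. The vertices 010 and 101 are sources, so all other boundary orbits converge to vertices of $\Gamma$. If the limit set of an interior orbit meets the boundary, it therefore contains a vertex of $\Gamma$. ∎

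## 4. PROOF OF THEOREM 2

We first determine the order of play and then compute the return map on a rectangle. Next we show that almost every path reaches this rectangle. The label of each subsection indicates which dynamics is used.

### 4.1 (BR) Regular paths

In a game of Jordan type the indifference surfaces are graphs $z=\psi(y)$, $x=\varphi(z)$, $y=\chi(x)$ of fractional linear functions. The set $\Sigma$ of points of the cube where at least two players are indifferent is thus a union of three smooth compact arcs. Call a path *regular* if it never meets $\Sigma$.

**LEMMA 1.** *Off $\Sigma$, BR has locally unique solutions in both time directions, with locally finitely many switches. The time $\tau$ map multiplies volume by $e^{-3\tau}$. Almost every initial state has a regular, and hence unique, path.*

*Proof.* Near a point off $\Sigma$, two players, say 2 and 3, have constant pure best replies. So $(y,z)$ moves straight toward a vertex of its square. Along this motion $F$ is a polynomial of degree at most two in $e^{-\tau}$. It is nonzero at the vertex, so it vanishes at most twice.

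Player 1's choices are thereby determined by the initial values of $y,z$. The local flow has the form

$$(x,y,z)\mapsto\big(e^{-\tau}x+h(\tau,y,z),\ e^{-\tau}y+h_2(\tau),\ e^{-\tau}z+h_3(\tau)\big).$$

This proves the first two claims.

For the last we use an argument familiar from billiards. The states whose first hit of $\Sigma$ occurs in $(k\eta,(k+1)\eta]$ are carried injectively, at time $k\eta$, into the $\sqrt3\eta$-neighborhood of $\Sigma$. This neighborhood has volume $O(\eta^2)$. Summing over $k$, the states that hit $\Sigma$ before a fixed time have volume $O(\eta)$. Let $\eta\to0$. ∎

### 4.2 The games

For $2\le r\le3.82$ and small $s>0$, put

$$\begin{aligned}
F&=s^7+y(s-z)-\tfrac32s^3(1+\mu s)\,z,\\
G&=2x(1-10^4sz)-z-s^2,\\
H&=y-x+s^2\big((A+1)x-1\big),
\end{aligned}\qquad
A=\frac{203^2r}{12},\quad \mu=\frac{203r}{6}-64. \tag{4.1}$$

Let $\mathcal U$ consist of the games whose coefficients differ by less than $s^8$ from those of (4.1), for some such $r$ and some $s\in(0,s_0)$. Here $s_0$ is a sufficiently small constant. All these games satisfy (2.1). The estimates below are uniform in $r$ and in the perturbation.

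It is convenient to let the dynamics act on the forward invariant box $[0,1]\times[0,2]\times[0,1]$. There $F$ has the sign of $\psi(y)-z$. For (4.1),

$$\psi(y)=\frac{s^7+sy}{y+\frac32s^3(1+\mu s)}.$$

Throughout $\mathcal U$, the function $\psi$ is increasing and concave, and $0<\psi<s$. Also $\psi(y)=s+O(s^4)$ when $y$ is bounded away from zero.

### 4.3 (CFP) The order of play

A *phase* $b=b_1b_2b_3$ is a maximal time interval in which the path heads for the pure profile $b$. We write $d_b$ for its duration in the time $t$.

Let $f$ be an incentive, with product term $\kappa x_jx_k$ in the two opponents' coordinates. During phase $b$,

$$\frac d{dt}(tf)=f(\mathbf x)+\nabla f(\mathbf x)\cdot(b-\mathbf x)=f(b)-\kappa(b_j-x_j)(b_k-x_k). \tag{4.2}$$

Hence

$$(tG)'=2b_1-b_3+O(s), \tag{4.3}$$

and, up to factors $1+O(s)$,

$$(tH)'=-s^2,\ \ -1,\ \ As^2,\ \ 1\qquad\text{for }\ b_1b_2=00,\ 10,\ 11,\ 01. \tag{4.4}$$

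For player 1 we use the shape of $\psi$:

- By concavity, once $F\ge0$ it stays positive as long as $b_3=0$.
- By monotonicity, once $F\le0$ it stays negative during phase 001.
- If 011 follows 111, then $(y,z)$ moves along a single segment in these two phases. Having left the convex set $\{F\ge0\}$, it cannot return to it during 011.

Together with (4.3) and (4.4), this leaves only two ways to depart from the order (2.2). One is $011\to111$, after a phase 011 not preceded by 111. The other is $000\to010$. In particular, no switch leads to 101.

**LEMMA 2.** *In every game of $\mathcal U$, each regular path eventually follows (2.2) forever.*

*Proof.* Every phase is finite, because there is no pure equilibrium. Suppose that 111 never occurs. Then neither do 110 and 100, and 101 can occur only initially. So eventually $b_1=0$, and $x\to0$. By (2.1) this forces in turn $y\to0$, $z\to0$, and $b_1=1$, a contradiction.

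From 111 the path proceeds through 011 and 001 to 000. It remains to exclude a switch from there to 010.

Since $H\ge0$ at the start of 011, (4.4) gives

$$d_{011}\le2s^2d_{001}. \tag{4.5}$$

At the start of 011 we also have $z<s$. At its end $G=0$, so

$$tx\le tz+s^2t\le(s+s^2)t+d_{011}.$$

As $tx$ is constant during 001, (4.5) shows that $x=O(s)$ at the start of 000.

During 000 the ratio $x/z$ is constant. If $2x\le z$, then $G\le-s^2+O(s^8)<0$ throughout the phase. Otherwise both $x$ and $z$ are $O(s)$, and (4.2) gives $(tG)'=-s^2+O(s^3)<0$. In either case $G$ stays negative. ∎

### 4.4 (CFP) The return map

On the surface $G=0$ introduce coordinates $(u,w)$ by

$$u=\frac1{1+100z},\qquad \frac yx=3-2s\big(J(z)-1+w\big),\qquad\text{where }\ J(z)=\frac1z+10^4z. \tag{4.6}$$

Note that $J\ge200$ and $u(1-u)=100/(J+200)$. Let $M=I\times[-1,1]$, where $I$ is the $u$-interval corresponding to $10^{-6}\le z\le3/4$. At the points of $M$ we have $x=z/2+O(s)$ and $y=3z/2+O(s)$, and a phase 001 begins.

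**LEMMA 3.** *For the games (4.1) with $s$ small, every path from $M$ follows (2.2) and returns to the interior of $M$ after six transversal switches. The return map $T_{r,s}$ extends analytically in $(s,r,u,w)$ to $s=0$, where*

$$T_{r,0}(u,w)=\left(\frac3{203}+\frac{r\,u(1-u)}{1+w\,u(1-u)/100},\ \ 0\right). \tag{4.7}$$

*For $s>0$ it is an embedding. The ratio of its Jacobians at any two points of $M$ is bounded independently of $r$ and $s$.*

*Proof.* In this proof $O(s^k)$ stands for $s^k$ times a function that is analytic up to $s=0$. After the indicated rescaling, each switching equation has a simple root at $s=0$. The implicit function theorem therefore justifies this notation and gives transversality.

*Phase 001.* Start at time $t=1$ from $(x_0,y_0,z_0)\in M$, and write $J=J(z_0)$. Then

$$tH=y_0-x_0+s^2\big((A+1)x_0-t\big).$$

So the phase ends at $t=(y_0-x_0)/s^2+(A+1)x_0$, within $O(s^2)$ of the vertex 001. At that moment $tz=t-1+z_0$ and $ty=y_0$. Hence

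$$Q:=\frac{s^2z}{y}=1-\frac{x_0}{y_0}+O(s^2)=\frac23-\frac{2s}9(J-1+w)+O(s^2).$$

*Phase 000.* Here $Q$ is constant, and $x/z=O(s^2)$, so $G$ stays negative. Substituting $z=s^2\zeta$ and $y=s^4\zeta/Q$ gives

$$F=\frac{s^6}{Q}\big(sQ+\Lambda\zeta-\zeta^2\big),\qquad \Lambda=\frac{1-\frac32(1+\mu s)Q}{s}.$$

We have $\Lambda=\Lambda_0+O(s)$, where

$$\Lambda_0=\frac{J-1+w}3-\mu=\frac{J+200+w}{3}-\frac{203r}6-3>\frac34. \tag{4.8}$$

The inequality follows from $J\ge200$, $w\ge-1$, and $r\le3.82$. The phase ends at the positive root $\zeta=\Lambda_0+O(s)$, at the point $(O(s^4),O(s^4),s^2\zeta)$. Since CFP is invariant under scaling of time, we may reset $t=1$ at this point.

*Phase 100.* After time $s^2\sigma$ we have $tG/s^2=2\sigma-\zeta-1+O(s)$. The phase ends at $\sigma=(\zeta+1)/2+O(s)$.

*Phase 110.* After a further time $d$ we have $tH/s^2=Ad-\sigma-1+O(s)$. The phase ends at

$$d=\frac{\Lambda_0+3}{2A}+O(s)=\frac{J+200+w}{6A}-\frac1{203}+O(s). \tag{4.9}$$

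The first coordinate is then $v=d/(1+d)+O(s)$, and $v>10^{-4}$ by (4.8).

*Phase 111.* This phase starts with $x=v$ and $0\le z<s$. Also $y-x=O(s^2)$, since $H=0$. It ends at $z=\psi(y)=s+O(s^4)$. At that moment $x=v+O(s)$, and still $y-x=O(s^2)$.

*Phase 011.* The quantities $x$, $1-z$, and $1-(y-x)$ now shrink by a common factor. Hence

$$x=(v+O(s))(1-z),\qquad y-x=\frac{z-s}{1-s}+O(s^2).$$

The phase ends when $2x(1-10^4sz)=z+s^2$. At that point

$$z=\frac{2v}{1+2v}+O(s),\qquad \frac{y-x}{x}=2-2s\big(J(z)-1\big)+O(s^2). \tag{4.10}$$

Comparing with (4.6), the new coordinates are $w'=O(s)$ and

$$u'=\frac{3d+1}{203d+1}+O(s)=\frac3{203}+\frac{100r}{J+200+w}+O(s).$$

Here we used $203d+1=2(J+200+w)/(203r)+O(s)$, which follows from (4.9). This proves (4.7). The first component of (4.7) lies in $[3/203,\,0.98]$, which is interior to $I=[1/76,\,1/(1+10^{-4})]$.

The paths just described avoid double indifference, so $T_{r,s}$ is injective by backward uniqueness. To find its Jacobian, consider the 2-form $\omega_b=\det(\mathbf x-b,\cdot,\cdot)$. A central projection $\mathbf x\mapsto b+k(\mathbf x)(\mathbf x-b)$ multiplies $\omega_b$ by $k^3$. A player's indifference surface is parallel to his own axis, so the forms before and after his switch agree on that surface. Thus

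$$T_{r,s}^*\,\omega_{001}=R^{-3}\,\omega_{001},$$

where $R$ is the factor by which $t$ grows in one round.

The phases 001 and 000 each contribute to $R$ a factor $s^{-2}$ times a positive analytic function. The other phases contribute positive analytic factors. On $M$, the coefficient of $du\wedge dw$ in $\omega_{001}$ is

$$\pm2sx\,\big(x+\varphi'(z)(1-z)\big)\frac{dz}{du},$$

which is $s$ times a nowhere vanishing analytic function. Therefore $s^{-12}\det DT_{r,s}$ is analytic and nowhere zero, up to and including $s=0$. This proves the remaining claims. ∎

Both product terms are used here. That of $G$ produces the minimum of $J$, and hence the fold. That of $F$ converts a change of order $s$ in $y/x$ into a change of order $s^2$ in $z$. Player 3 then magnifies this to order one.

For fixed $s$, the switches persist under small changes of the game. Using (4.6) on the perturbed surface $G=0$, we obtain a return map on $M$ that depends smoothly on the twelve coefficients.

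### 4.5 (CFP) Every regular path reaches the rectangle

**LEMMA 4.** *In every game of $\mathcal U$, each regular path meets $M$.*

*Proof.* By Lemma 2 we may suppose that the path follows (2.2). As in Shapley (1964), we compare successive durations. Consider a full round beginning with 110, and let $d'_{110}$ be the first duration of the next round.

Integrating (4.3) between consecutive switches of player 2 gives

$$d_{110}+d_{111}\le2d_{011},\qquad d_{001}\le d_{000}+3d_{100}.$$

Doing the same with (4.4) for player 3 gives

$$d_{011}\le2s^2d_{001},\qquad d_{000}+3d_{100}\le2A\,d'_{110}.$$

So the whole round lasts at most $6A\,d'_{110}$, and

$$d_{110}\le8As^2d'_{110}\le d'_{110}/2 .$$

Summing a geometric series, at the end of any later phase 110 we have $t\le t_0+(12A+1)d_{110}$, with $t_0$ fixed. Since $d_{110}\to\infty$, such a phase eventually ends with

$$x\ge d_{110}/t\ge1/(13A)>5\cdot10^{-6}.$$

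The calculation for the phases 111 and 011 in Lemma 3 used only $H=0$, $z<s$, and a positive lower bound on $v$. With $O$ read as an ordinary bound, it holds throughout $\mathcal U$ for all $v\in[5\cdot10^{-6},1]$. By (4.10), the path arrives at $G=0$ with $10^{-6}<z<3/4$ and $w=O(s)$. ∎

Lemmas 1 and 2 prove the first sentence of Theorem 2. By Lemma 4, the remaining assertions reduce to the study of the return map.

### 4.6 (BR) Proof of (a) and (b)

On $w=0$, the limit (4.7) is the map $u\mapsto3/203+ru(1-u)$. The substitution $u=\frac12+a\xi/r$ turns it into

$$q_a(\xi)=1-a\xi^2,\qquad a=r\Big(\frac3{203}+\frac r4-\frac12\Big). \tag{4.11}$$

On $[2,3.82]$ we have $da/dr>0$, and the range of $a$ contains $[0.03,1.79]$.

This range extends past the superstable orbit of period three, at $a\approx1.755$. It therefore contains, for each $m$, a parameter with a cycle of least period $m$ and multiplier of modulus less than one (see Collet and Eckmann, 1980). For $T_{r,0}$ the second multiplier of this cycle is zero. So the cycle persists and remains attracting for all $C^1$-close maps. This proves (a).

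For (b), take $a=1.7$. Then

$$q_a^2(\pm0.1)<-0.64,\qquad q_a^2(\pm0.6)>0.74.$$

Let $M_\pm\subset M$ be the rectangles given by $\pm\xi\in[0.1,0.6]$, and let $T$ be a return map close to $T_{r,0}$. For any signs $\epsilon_1,\dots,\epsilon_k$, consider the equations

$$T^2(p_j)-p_{j+1}=0,\qquad p_j\in M_{\epsilon_j},\quad j\ \mathrm{mod}\ k .$$

The $\xi$-component of the $j$th equation has opposite signs on the two faces where $\xi_j$ is extreme. Its $w$-component has opposite signs on the faces $w_{j+1}=\pm1$. By the Poincaré–Miranda theorem there is a solution. The required closeness of $T$ does not depend on $k$.

Thus $T^{2k}$ has at least $2^k$ fixed points. They lie on at least $2^k/(2k)$ periodic orbits, and each orbit gives a polygon with at most $12k$ corners. ∎

### 4.7 (BR, AR) Proof of (c)

We use the following case of the theory of rank one maps. See Wang and Young (2001) for the planar theory, Wang and Young (2008) for the setting of intervals and the parameter set, and Wang and Young (2013) for the ergodic conclusions in that setting.

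**THEOREM (Wang and Young).** *Let $M=I\times[-1,1]$ with $I$ a compact interval. Let $(u,w)\mapsto(f(r,u,w),0)$ be a $C^3$ family of maps of $M$ into its interior, and put $f_r=f(r,\cdot,0)$. Suppose that at an interior parameter $r^*$:*

(i) *$f_{r^*}$ has a single critical point $c$, which is interior and nondegenerate. Its Schwarzian derivative is negative elsewhere, all its periodic orbits are repelling, and the orbit of $f_{r^*}(c)$ stays away from $c$.*

(ii) *The critical value of $f_r$, and the continuation of the point $f_{r^*}(c)$ with unchanged itinerary, have different derivatives with respect to $r$.*

(iii) *$\partial_wf(r^*,c,0)\ne0$.*

*Fix $C\ge1$. Let $T_r:M\to M$ be a family of embeddings with $|\det DT_r(p)|\le C|\det DT_r(p')|$ for all $p,p'$, and sufficiently close to the given family in $C^3$ as a function of $(r,u,w)$. Then, for a set of $r$ of positive measure, $T_r$ has finitely many ergodic SRB measures. For these $r$, almost every point of $M$ has a positive Lyapunov exponent, and its orbit is equidistributed with respect to one of these measures.*

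We check the hypotheses for (4.7). Let $a^*\approx1.544$ be the real root of $a^3-2a^2+2a-2=0$. By (4.11) it corresponds to $r^*\approx3.64$. The critical orbit of $q_{a^*}$ is

$$0\mapsto1\mapsto1-a^*\mapsto a^*-1\mapsto a^*-1 .$$

The final fixed point has multiplier $-2a^*(a^*-1)<-1$. A quadratic map has negative Schwarzian derivative, and any nonrepelling real cycle attracts its critical point. So (i) holds.

For (ii), let $\xi_a$ be the positive fixed point of $q_a$, which decreases with $a$. The critical value is always 1. The continuation of the point 1 is $\sqrt{(1+\xi_a)/a}$, whose derivative is negative. Condition (iii) is immediate from (4.7).

By Lemma 3, the theorem applies to $T_{r,s}$ for every sufficiently small $s$. Fix such an $s$. As $r$ varies, the games (4.1) run along a line segment in $\mathbb R^{12}$. The hypotheses also hold on all sufficiently close parallel segments, and these lie in $\mathcal U$. Each segment contains a set of positive length of games for which the conclusion holds. By Fubini's theorem, the set of all these games is not null.

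Take one of them, and let $N\subset M$ be its null set of exceptional points. The segments of phase 001 issuing from $N$ fill a null set in $\mathbb R^3$. A path through $N$ lies in this set at some rational time. By the volume formula of Lemma 1, the initial states of such regular paths form a null set. With Lemmas 1 and 4, it follows that almost every path reaches $M\setminus N$. This proves the assertions about Lyapunov exponents and equidistribution.

Let $\Omega$ be the limit set of such a path. It contains the support of an SRB measure, so it meets $\{G=0\}$ in infinitely many points. A segment aimed at a vertex of the cube meets this surface at most twice. Hence $\Omega$ is not a point, not a Shapley polygon, and not the hexagon of Theorem 1.

Boundary orbits of RE converge to vertices. By Theorem 1, it remains only to consider orbits that stay in a compact subset of the open cube. Along such an orbit the time average of $G=\dot\nu_2$ tends to zero. For $b=001$ we have

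$$|G(b)|>1,\qquad |G(\mathbf x)-G(b)|\le3\|\mathbf x-b\|_1 .$$

Since $\|\mathbf x-b\|_1$ is affine on the cube, every accumulation point of the AR path has distance at least $1/3$ from $b$ in this norm. But the BR path comes within $O(s^2)$ of $b$ at the end of each late phase 001. So $\Omega$ is not the limit set of this AR path either. ∎

## 5. CONCLUSION

For the replicator equation, Jordan's best reply structure suffices to produce an attracting heteroclinic cycle with a single hexagon of time averages. For fictitious play with independent beliefs it guarantees neither a unique Shapley polygon nor an attracting one. The failure occurs in the smallest three-person games, and it can affect almost all initial states. An observer who recorded only the order of play would not notice it.

Our results concern continuous time, and we have not estimated how small $s$ must be. Two questions remain open.

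(1) In (4.1), two players have nonlinear incentives. Can a game of Jordan type be chaotic if only one player does?

(2) The set in Theorem 2(c) is not null, but our method does not make it open. Is there an open set of games of Jordan type in which almost every BR path is chaotic?
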